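\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obs}{\mathcal{V}}

\title{Exact Recovery of Markov Random Fields on Arbitrary Graphs\\ from Noisy Pairwise Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a Markov random field when every observed variable passes through its own unknown channel and other variables may be hidden. Even on trees, unknown noise can make a leaf indistinguishable from its parent, although larger supports sometimes remove this ambiguity. We show that for bounded variables with interactions $\theta_{ij}x_ix_j$, a large or continuous support removes all ambiguity, on every graph. The decay of the singular values of the noisy joint PMF of two nodes determines $|\theta_{ij}|$. Other paths, hidden confounders and the channels contribute only lower order terms. As a result, thresholding a truncated log-determinant distance recovers any graph of bounded width from $O(\log n)$ samples in $O(n^2\log n)$ time. We assume no genericity, girth, degree bound or correlation decay. The admissible noise includes symmetric noise at any rate below $1$, arbitrary channels with error probability below $1/2$, and arbitrary bounded additive noise. Our condition on the channels is sharp up to a constant. The sample complexity is exponential in a power of the inverse minimum edge weight, and we prove that every algorithm incurs a cost of this form.
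\end{abstract}

\section{Introduction}
A Markov random field (MRF) describes a high dimensional distribution by a graph whose edges record direct interactions. Two variables can be strongly dependent without sharing an edge, so learning the graph means separating direct from indirect dependence. The usual way to do this is to condition on other variables. That option disappears when those variables are hidden or are seen only through noise of unknown form.

On trees one can work with pairs instead. The log-determinant information distance \cite{lake} adds along paths, and noise only attaches a pendant edge to each node. This identifies the tree up to exchanges of a leaf with its parent. Katiyar, Basu, Shah and Caramanis \cite{kbsc} discovered that the remaining ambiguity depends on the support size $k$. Under symmetric noise it is unavoidable for $k=2$, while for $k\ge3$ it is present in some models and absent in others. Their result raises the question of what happens as the support keeps growing.

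In this paper we answer that question for bounded variables with bilinear interactions, the standard extension of the Ising model to ordinal and continuous data. The answer reaches well beyond leaves. Form the information distance from the top $m$ singular values of the joint PMF. To leading order it equals $\frac12m^2\log m$ for an edge and is at least $m^2\log m$ for a non-edge, whatever the rest of the graph may be. Symmetric noise changes it by only $O(m\log m)$. The next term, of order $m^2$, gives the magnitude of the edge weight.

We make the following contributions.
\begin{enumerate}[leftmargin=*,noitemsep]
\item \textbf{Identifiability Characterization:} We prove a non-asymptotic formula for $|\theta_{ij}|$ in terms of the noisy law of the pair $(i,j)$ alone (Theorem \ref{th:main}). It holds on every graph, with any signs and any hidden nodes. The channels enter through a single index, which we bound for several noise families (Theorem \ref{th:examples}). If that index exceeds our limit by a large enough constant factor, leaf exchanges return (Theorem \ref{th:swap}).
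\item \textbf{Algorithm:} We recover the graph with one singular value decomposition per pair of nodes. The channels are never estimated (Section \ref{sec:algo}).
\item \textbf{Sample Complexity Analysis:} For width $\lambda$, minimum edge weight $\alpha$ and a fixed noise level, $\exp(\widetilde O(\lambda^4/\alpha^2))\log n$ samples suffice. Any algorithm needs $\exp(\Omega(\alpha^{-1/6}))\log n$ samples, even if all error probabilities are at most $1/3$ (Section \ref{sec:samples}).
\end{enumerate}

\section{Related Work}
Three lines of work are relevant.

\noindent\textbf{Learning from Non-Noisy Samples:} Our model is a bounded auto-model in the sense of Besag \cite{besag}. It is studied with unspecified base measures in \cite{ynl}, and \cite{ssw} learns bounded continuous MRFs from logarithmically many samples. These methods fit the conditional law of each node and need clean data. Pairwise statistics suffice for trees \cite{chowliu}, but thresholding correlations can fail on loopy graphs at low temperature \cite{bento}.

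\noindent\textbf{Robust Estimation of Graphical Models:} Under unknown, unequal noise, Gaussian and Ising trees are recoverable only up to leaf exchanges \cite{khc,ksc,sga}. General discrete trees are treated in \cite{kbsc,casanellas}. For graphs with cycles, \cite{bms} tolerates sufficiently weak noise and shows that stronger noise can confuse an Ising path with a triangle. The algorithm of \cite{gkk} handles flips whose rates are known. For Gaussian models with unknown noise, \cite{zahin} recovers the tree of biconnected blocks up to leaf exchanges, but not the edges inside a block. For additive noise, \cite{gassiat} identifies the law of a multivariate signal under tail and dependence conditions. We are not aware of an earlier guarantee of exact recovery on all graphs under unknown channels. Our edge potentials are more restricted than those of \cite{kbsc}, which allows any full rank matrix on a tree edge.

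\noindent\textbf{Hidden Variables and Spectral Distances:} Known guarantees with hidden nodes use further structure, such as incoherence \cite{cpw}, large girth with correlation decay \cite{av}, or ferromagnetism \cite{bkm}. Distances built from leading singular values appear in \cite{song} for latent trees of finite rank, where they are used as additive tree metrics. We use their growth in $m$ instead. The decay rate $(c/4)^a/a!$ is classical for the kernel $e^{icxy}$ on $[-1,1]^2$ \cite{widom}, and our upper bound follows the Chebyshev method of \cite{little}. Our main technical step is a lower bound showing that the rest of the graph cannot cancel this decay rate.

\section{Problem Setup}
Let $\mathbf X=(X_1,\dots,X_n)$ take values in $[-1,1]^n$, with law proportional to
\begin{equation}\label{eq:model}
\exp\Big(\sum_{i<j}\theta_{ij}x_ix_j\Big)\prod_i\mu_i(dx_i).
\end{equation}
The $\mu_i$ are unknown probability measures, discrete or continuous, and include the external fields. We put $\theta_{ji}=\theta_{ij}$. The graph $G^*$ has an edge $\{i,j\}$ when $\theta_{ij}\ne0$.

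Only the nodes in a set $\obs\subseteq[n]$ are observed. For $i\in\obs$ we see $X_i'$, drawn from an unknown channel $W_i(\cdot\mid X_i)$, independently across nodes given $\mathbf X$. Output alphabets are finite, of size at most $K$. Real outputs are rounded into cells, and the rounding counts as part of the channel. The goal is to recover the subgraph of $G^*$ induced on $\obs$ from i.i.d.\ samples. With no hidden nodes, this is all of $G^*$.

\paragraph{Matrix PMF and Distance Notation:} Let $P_{i',j'}$ be the joint PMF matrix of $(X_i',X_j')$. Write $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$ for the singular values of a matrix, padded with zeros. For an integer $m\ge3$ define
\[
d_m(P)=-\sum_{a=1}^m\log\big(\sigma_a(P)+m^{-2m}\big),\qquad \Pi_m(t)=\prod_{a=0}^{m-1}\frac{t^a}{a!}.
\]
For an $m\times m$ matrix, $d_m$ is a regularized $-\log|\det P|$. Up to normalization by the marginals, this is the distance used in \cite{kbsc}.

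\begin{definition}
The \textbf{spectral weight} $\vartheta_m(P)$ is the unique $t>0$ with $\Pi_m(t/4)=e^{-d_m(P)}$.
\end{definition}

For a function $f$ on $[-1,1]$, let $\|f\|_\infty$ be its supremum norm there. Let $R_if$ be the vector with entries $(R_if)_y=\int f(x)W_i(y\mid x)\,\mu_i(dx)$. Note that $\|R_if\|_2\le\|R_if\|_1\le\|f\|_\infty$.

\begin{definition}
The \textbf{noise index} $\eta(m)\in[0,\infty]$ is the least number such that $\|R_if\|_2\ge e^{-\eta(m)}\|f\|_\infty$ for all $i\in\obs$ and all real polynomials $f$ of degree less than $3m$.
\end{definition}

Throughout, $c,C,C_0,C_1$ are positive absolute constants, and $c,C$ may change from line to line. We use three assumptions.

\begin{assumption}\label{a:width}
For some $\lambda\ge1$, every $i\in\obs$ satisfies $\sum_{j\ne i}|\theta_{ij}|\le\lambda$.
\end{assumption}
\begin{assumption}\label{a:min}
For some $\alpha\in(0,1]$, every edge between observed nodes has $|\theta_{ij}|\ge\alpha$.
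\end{assumption}
\begin{assumption}\label{a:noise}
The level $m\ge3$ satisfies $m/\log^{10}m\ge C_1\lambda^4/\alpha^2$ and $\eta(m)\le\frac1{10}m\log m$.
\end{assumption}

The first two are the usual conditions for structure learning. Hidden nodes may be binary and may have unbounded width. The third asks that the supports be large and that the channels not erase a low degree polynomial almost completely. It tolerates attenuation by a factor as small as $m^{-m/10}$.

\section{Identifiability Results}
The argument has three parts: (i) we write the law of a pair as a direct factor times an indirect factor, (ii) we show that the indirect factor cannot make all determinants small, and (iii) we pass through the channels.

\subsection{The law of a pair}
Fix $i,j\in\obs$ and write $\theta=\theta_{ij}$ and $t=|\theta|$. Draw the other variables from the model \eqref{eq:model} with nodes $i$ and $j$ deleted, and set $U=\sum_{l\ne i,j}\theta_{il}X_l$ and $V=\sum_{l\ne i,j}\theta_{jl}X_l$. Then $|U|,|V|\le\lambda$. Integrating out the other variables shows that $(X_i,X_j)$ has law $Z^{-1}J(x,y)\mu_i(dx)\mu_j(dy)$, where
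\begin{equation}\label{eq:pair}
J(x,y)=e^{\theta xy}F(x,y),\qquad F(x,y)=\E\,e^{xU+yV},\qquad e^{-3\lambda}\le Z\le e^{3\lambda}.
\end{equation}
We use nothing about the rest of the graph except that $U$ and $V$ are bounded.

\subsection{Indirect dependence cannot cancel an edge}
In a frustrated model, the other paths can offset the correlation created by an edge. The next lemma shows that they cannot do so at high order.

\begin{lemma}\label{le:det}
Let $|U|,|V|\le\lambda$, $0<t\le\lambda$ and $m\ge C\lambda^3$. Suppose that $\gamma:=(\lambda^4/(mt^2))^{1/5}\le1$. Then there are $x,y\in[-1,1]^m$ with
\[
\big|\det[J(x_a,y_b)]_{a,b=1}^m\big|\ge\Pi_m(t/4)\exp(-C\gamma m^2\log^2m).
\]
\end{lemma}

\noindent\textit{Proof Idea.} For fixed $y$, the function $J(\cdot,y)$ is a multiple of the moment generating function of $\theta y+U$ under a tilted law. Moving $x$ far outside $[-1,1]$ tilts this law further, and convexity forces $U$ to concentrate for most tilts. The determinant is then comparable to a Vandermonde determinant. Concentration lets us use points at distance only $o(m)$ from the origin, which makes the loss in continuing analytically back to $[-1,1]$ negligible. The details are in Appendix \ref{ap:det}.

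\subsection{Reading the edge weight through the noise}

\begin{theorem}\label{th:main}
Suppose Assumption \ref{a:width} holds and $m\ge C_0\lambda^3$. Let $i\ne j$ be observed nodes and $t=|\theta_{ij}|$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For any channels, $\vartheta_m(P_{i',j'})\le\big(\sqrt t+C_0\lambda/\sqrt m\big)^2$.
\item If $t>0$ and $\gamma=(\lambda^4/(mt^2))^{1/5}\le1$, then $\vartheta_m(P_{i',j'})\ge t\exp\big(-C_0\gamma\log^2m-5\eta(m)/m\big)$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Idea.} Up to an error below $m^{-2m}$, the kernel $J$ is a polynomial of degree less than $3m$ in each variable. The decay of its Chebyshev coefficients gives (a). On such polynomials the two channels shrink each singular value by at most about $e^{-2\eta(m)}$, so Lemma \ref{le:det} gives (b). See Appendix \ref{ap:main}.

\medskip\noindent\textbf{Remarks:} (i) The sign of $\theta_{ij}$ is not identifiable under general channels, since a channel can absorb the reflection $X_i\mapsto-X_i$. (ii) Boundedness cannot simply be dropped. The law of a Gaussian pair depends only on its mean and covariance, and these do not separate direct from indirect dependence.

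\subsection{Examples}
Let $u_k$ be the uniform law on $k$ equally spaced points from $-1$ to $1$, and $u_\infty$ the uniform law on $[-1,1]$. Call node $i$ \emph{$k$-regular} if $\mu_i\ge e^{-\lambda}u_k$. This covers $k$-level and continuous variables with arbitrary bounded fields. For $\rho\in(0,1]$ and $B\ge0$, consider three kinds of noise. In the first two, outputs lie in $[-1,1]$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item \emph{Replacement noise.} With probability $q_i\le1-\rho$, the value is replaced by an independent draw from an arbitrary law $\nu_i$. The $k$-ary symmetric channel is the case $\nu_i=u_k$.
\item \emph{Arbitrary errors.} The channel is any one with $\Pr(X_i'\ne x\mid X_i=x)\le(1-\rho)/2$ for all $x$.
\item \emph{Additive noise.} $X_i'-X_i$ is independent of $X_i$ and has an arbitrary law on $[-B,B]$.
\end{enumerate}

\begin{theorem}\label{th:examples}
Let the observed nodes be $k$-regular with $37m^2\le k\le\infty$, and round the outputs into $K$ equal cells. For noise (i) or (ii) and $K=\lceil128e^\lambda(3m)^4/\rho\rceil$, we have $\eta(m)\le C(\lambda+\log(m/\rho))$. For noise (iii) and a suitable $K\le e^{C(\lambda+(1+B)m)}$, we have $\eta(m)\le C(\lambda+(1+B)m)$.
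\end{theorem}

The proof is in Appendix \ref{ap:examples}. Combining it with Theorem \ref{th:main} gives an exact formula.

\begin{corollary}
Under Assumption \ref{a:width}, for $\infty$-regular observed nodes with noise (i) or (ii), rounded as above,
\[
|\theta_{ij}|=\lim_{m\to\infty}\vartheta_m(P_{i',j'})\qquad\text{for all distinct }i,j\in\obs.
\]
\end{corollary}

\paragraph{Unidentifiability for a larger noise index:} The constant $1/10$ in Assumption \ref{a:noise} cannot be made arbitrarily large.

\begin{theorem}\label{th:swap}
There are three models, one on each tree with three labeled nodes, that have the same observed law. All nodes are observed, all edge weights equal $1$, and for every large $m$ a common rounding gives $\eta(m)\le Cm\log m$ in each model.
\end{theorem}

In these models the channel at the center is itself a copy of an edge. See Appendix \ref{ap:swap}.

\section{Algorithm}\label{sec:algo}
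\textbf{Key Idea:} By Theorem \ref{th:main}, a non-edge has spectral weight $O(\lambda^2/m)$. An edge has spectral weight $\Omega(\alpha/\sqrt m)$ even under the worst noise allowed by Assumption \ref{a:noise}. Each pair can therefore be decided separately.

\medskip\noindent\textbf{Algorithm 1.} For each pair of distinct nodes $i,j\in\obs$:
\begin{enumerate}[noitemsep]
\item Form the empirical joint PMF $\widehat P_{i',j'}$ from the $N$ samples.
\item Compute $\widehat\theta_{ij}=\vartheta_m(\widehat P_{i',j'})$.
\item Declare an edge if $\widehat\theta_{ij}>\alpha/(6\sqrt m)$.
\end{enumerate}

\paragraph{Input parameters and running time:} The inputs are $\alpha$ and any level $m$ satisfying Assumption \ref{a:noise}. Counting a singular value decomposition as $O(K^3)$ operations, the running time is $O(n^2(N+K^3))$. We have not optimized the constants, and the levels $m$ required by our proofs are far too large for practical use.

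\section{Sample Complexity Results}\label{sec:samples}

\begin{theorem}[\textbf{Sample Complexity Upper Bound}]\label{th:ub}
Suppose Assumptions \ref{a:width}--\ref{a:noise} hold and $N\ge8m^{4m}\log(n/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns exactly the subgraph of $G^*$ induced on $\obs$. If moreover $m/\log^{10}m\ge C_1\lambda^4/(\alpha^2\beta^5)$ and $\eta(m)\le\beta m/10$ for some $\beta\in(0,1]$, then on the same event $e^{-\beta}\le\widehat\theta_{ij}/|\theta_{ij}|\le e^\beta$ for every edge of this subgraph.
\end{theorem}

\begin{corollary}\label{cor:ub}
Suppose Assumptions \ref{a:width} and \ref{a:min} hold, and each observed node is $k$-regular with noise (i) or (ii). There is $k_0=\mathrm{poly}(\lambda,1/\alpha,\log(1/\rho))$ such that, for all $k_0\le k\le\infty$, Algorithm 1 succeeds with probability $1-\delta$ from
\[
N=\exp\big(\widetilde O(\lambda^4/\alpha^2)\big)\,\rho^{-O(1)}\log(n/\delta)
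\]
samples. The same holds for noise (iii), with $\rho=1$ and constants depending on $B$.
\end{corollary}

The bound does not grow with $k$ or with the degree, and it is polynomial in the inverse noise margin. Its dependence on $1/\alpha$ cannot be made polynomial.

\begin{theorem}[\textbf{Sample Complexity Lower Bound}]\label{th:lb}
Let $\alpha\le c$, $1/\alpha\le k\le\infty$ and $n\ge12$. Consider the models with $\lambda=2$, minimum edge weight at least $\alpha$, all nodes observed and $k$-regular, and error probability at most $1/3$ for every input. Any algorithm that recovers $G^*$ with probability at least $3/4$ on all these models needs $N\ge\exp(c\alpha^{-1/6})\log n$ samples, even from unrounded outputs.
\end{theorem}

Thus, for this class and large enough supports, the optimal sample complexity is $\exp(\alpha^{-\Theta(1)})\log n$. We do not determine the exponent of $\alpha$, which lies between $1/6$ and $2$. The proofs are in Appendices \ref{ap:ub} and \ref{ap:lb}.

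\appendix

\section{Proof of Lemma \ref{le:det}}\label{ap:det}
Write $M=m(m-1)/2$ and $\Delta(w)=\prod_{a<b}(w_b-w_a)$. We use the convention $0^0=1$ and the bound $(e/a)^a\le e\sqrt a/a!$ for $a\ge1$. We begin with two auxiliary lemmas.

\begin{lemma}\label{le:moment}
Let $m\ge3$ and $H>0$, and let $w_1<\dots<w_m$ have gaps at least $g=400\log m/H$. Let $\xi_1,\dots,\xi_m$ be real random variables with $\E e^{H|\xi_b|}\le2e$. Then
\[
\big|\det[\E(w_b+\xi_b)^{a-1}]_{a,b=1}^m\big|\ge2^{-m}\Delta(w).
\]
\end{lemma}
\begin{proof}
Let $\omega_a=\prod_{l\ne a}(w_a-w_l)$, and let $\ell_a(v)=\omega_a^{-1}\prod_{l\ne a}(v-w_l)$ be the Lagrange polynomials. Expanding the monomials in this basis shows that the determinant equals $\Delta(w)\det[\E\ell_a(w_b+\xi_b)]$. The last matrix is similar to the matrix $A$ with $A_{ab}=(\omega_a/\omega_b)\E\ell_a(w_b+\xi_b)$. Explicitly,
\[
A_{bb}=\E\prod_{l\ne b}\Big(1+\frac{\xi_b}{w_b-w_l}\Big),\qquad
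A_{ab}=\E\bigg[\frac{\xi_b}{w_b-w_a}\prod_{l\ne a,b}\Big(1+\frac{\xi_b}{w_b-w_l}\Big)\bigg]\quad(a\ne b).
\]
We have $\sum_{l\ne b}|w_b-w_l|^{-1}\le2(1+\log m)/g\le h$, where $h=H/100$. Hence column $b$ of $A-I$ has absolute sum at most
\[
\E\big[e^{h|\xi_b|}-1+h|\xi_b|e^{h|\xi_b|}\big]\le2\,\E\big[h|\xi_b|e^{h|\xi_b|}\big]\le\frac{4h}H\,\E e^{H|\xi_b|}<\frac12 .
\]
Every eigenvalue of $A$ therefore has modulus at least $1/2$.
\end{proof}

The second lemma is a standard form of propagation of smallness.

\begin{lemma}\label{le:remez}
Let $f$ be entire, with $|f|\le1$ on $|\zeta|\le4$ and $|f(1)|\ge e^{-A}$. For $0<h\le1$,
\[
\max_{[0,h]}|f|\ge\tfrac12e^{-A}\big(h/(2e)\big)^{A+2}.
\]
\end{lemma}
\begin{proof}
Let $r=\lceil A\rceil+1$, and let $p$ interpolate $f$ at the points $lh/r$, $1\le l\le r$. Hermite's contour formula on $|\zeta|=4$ gives $|f(1)-p(1)|\le4\cdot3^{-r-1}\le e^{-A}/2$. By the Lagrange formula,
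\[
\tfrac12e^{-A}\le|p(1)|\le\max_{[0,h]}|f|\sum_{l=1}^r\frac{(r/h)^{r-1}}{(l-1)!\,(r-l)!}\le(2e/h)^r\max_{[0,h]}|f|.\qedhere
\]
\end{proof}

\paragraph{Parameters:} Set
\[
H=\frac{\sqrt{\gamma m}}\lambda,\qquad g=\frac{400\log m}H,\qquad S=128\lambda H^2,\qquad Y=\frac{4mg}t .
\]
The definition of $\gamma$ gives
\begin{equation}\label{eq:par}
\lambda/H=\gamma^2t,\qquad\lambda S=128\gamma m,\qquad\lambda Y=1600\gamma^2m\log m,\qquad\gamma m\ge\gamma^5m\ge\lambda^2 .
\end{equation}
Also $tY=1600\lambda\sqrt{m/\gamma}\log m\ge8\lambda$, so $Y\ge8$. Since $m$ is large, $S,Y\le m^2$.

\paragraph{Step 1: Finding concentrated tilts.} For real $s,y$, let $\E_{s,y}$ denote expectation under the law of $(U,V)$ reweighted by $e^{sU+yV}/F(s,y)$. Put $\bar U(s,y)=\E_{s,y}U=\partial_s\log F(s,y)\in[-\lambda,\lambda]$. Under this law, $\partial_s\bar U$ is the variance of $U$ and $\partial_y\bar U$ is the covariance of $U$ and $V$. Thus $\bar U$ is nondecreasing in $s$, and $|\partial_y\bar U|\le\lambda(\partial_s\bar U)^{1/2}$.

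Let $I(s,y)=\bar U(s+H,y)-\bar U(s-H,y)\ge0$, and call $(s,y)$ \emph{good} if $I(s,y)\le1/H$. By monotonicity,
\[
\log\E_{s,y}e^{\pm H(U-\bar U(s,y))}=\log F(s\pm H,y)-\log F(s,y)\mp H\bar U(s,y)\le HI(s,y).
\]
So at a good point, $\E_{s,y}e^{H|U-\bar U(s,y)|}\le2e$.

Fix $y$ and take $s$ uniform on $[0,S]$. Since $\int_0^SI\,ds\le4\lambda H$, the point $(s,y)$ fails to be good with probability at most $4\lambda H^2/S=1/32$. Since $\int_0^S\partial_s\bar U\,ds\le2\lambda$, the mean of $|\partial_y\bar U|$ is at most $\lambda\sqrt{2\lambda/S}=\lambda/(8H)\le t/8$. Integrating over $y\in[0,Y]$, we can fix $s\in[0,S]$ such that
\[
t\,|\mathcal B|+\int_0^Y|\partial_y\bar U(s,y)|\,dy\le tY/4,
\]
where $\mathcal B$ is the set of $y\in[0,Y]$ for which $(s,y)$ is not good.

Consider the map $w(y)=\theta y+\bar U(s,y)$. By the last display, $w(\mathcal B)$ has measure at most $tY/4$. The interval $w([0,Y])$ has length at least $tY-2\lambda\ge3tY/4$. So the image of the good points has measure at least $tY/2=2mg$, and a maximal $g$-separated subset of it has at least $m$ elements. We obtain good points $y_1^*,\dots,y_m^*\in[0,Y]$ whose images $w_1<\dots<w_m$ have gaps at least $g$.

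\paragraph{Step 2: A large determinant far away.} Let $z_a=\cos((2a-1)\pi/(2m))$ be the zeros of the Chebyshev polynomial $T_m$. For $\zeta\in\mathbb C$ put
\[
x_a(\zeta)=(1-\zeta)z_a,\qquad y_b(\zeta)=(1-\zeta)z_b+\zeta y_b^*,\qquad J_\zeta(x,y)=e^{\theta xy}F(\zeta s+x,y).
\]
Let $\Phi(\zeta)$ be the determinant of the matrix of divided differences
\[
J_\zeta\big[x_1(\zeta),\dots,x_{a+1}(\zeta);\,y_1(\zeta),\dots,y_{b+1}(\zeta)\big],\qquad0\le a,b<m .
\]
The function $\Phi$ is entire. When the nodes are distinct, triangular row and column operations give
\begin{equation}\label{eq:phi}
\det\big[J_\zeta(x_a(\zeta),y_b(\zeta))\big]=\Phi(\zeta)\,\Delta(x(\zeta))\,\Delta(y(\zeta)).
\end{equation}

At $\zeta=1$ all the $x_a$ vanish, so the divided differences in $x$ are Taylor coefficients. Moreover $\partial_x^aJ_1(0,y)=F(s,y)\,\E_{s,y}(\theta y+U)^a$. Lemma \ref{le:moment} now gives
\[
|\Phi(1)|\ge2^{-m}\,\frac{\prod_bF(s,y_b^*)}{\prod_{a<m}a!}\cdot\frac{\Delta(w)}{|\Delta(y^*)|}.
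\]
Here $F(s,y_b^*)\ge e^{-\lambda(S+Y)}$. Since $t|y_b^*-y_a^*|\le|w_b-w_a|+2\lambda$,
\[
\frac{\Delta(w)}{|\Delta(y^*)|}\ge t^M\prod_{a<b}\Big(1+\frac{2\lambda}{g(b-a)}\Big)^{-1}\ge t^Me^{-\lambda Hm}.
\]
By \eqref{eq:par} and $\lambda H\le\gamma m$, we conclude that
\begin{equation}\label{eq:low}
|\Phi(1)|\ge\Pi_m(t)\exp(-C\gamma m^2\log m).
\end{equation}

\paragraph{Step 3: A matching upper bound.} Let $|\zeta|\le4$. Then $|x_a(\zeta)|\le5$ and $|y_b(\zeta)|\le5Y$. By the Hermite--Genocchi formula \cite{deboor}, a divided difference of order $(a,b)$ is an average of $\partial_x^a\partial_y^bJ_\zeta/(a!\,b!)$ over the convex hulls of the nodes. We bound it by Cauchy's estimate with radii
\[
r_a=\frac{\lambda\sqrt{a/m}}{t\gamma}\le\frac\lambda{t\gamma},\qquad r_b'=\frac{\gamma\sqrt{bm}}\lambda\le\frac{\gamma m}\lambda,\qquad\text{so that}\quad t\,r_ar_b'=\sqrt{ab}.
\]
For $|x|\le5+r_a$ and $|y|\le5Y+r_b'$,
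\[
\log|J_\zeta(x,y)|\le t(5+r_a)(5Y+r_b')+\lambda(4S+5+r_a+5Y+r_b')\le\frac{a+b}2+C\gamma m\log m .
\]
The second inequality uses \eqref{eq:par}, together with $t\le\lambda$, $tr_aY\le\lambda Y/\gamma$ and $\lambda r_a\le\gamma^{3/2}\sqrt m$. So entry $(a,b)$ has modulus at most $e^{C\gamma m\log m}\,e^{a/2}r_a^{-a}\,e^{b/2}(r_b')^{-b}$. Expanding the determinant and using $r_ar_a'=a/t$,
\begin{equation}\label{eq:up}
|\Phi(\zeta)|\le m!\,e^{C\gamma m^2\log m}\prod_{a=1}^{m-1}(et/a)^a\le\Pi_m(t)\exp(C\gamma m^2\log m).
\end{equation}

\paragraph{Step 4: Returning to the interval.} Divide $\Phi$ by the right side of \eqref{eq:up} and apply Lemma \ref{le:remez} with $h=m^{-7}$. By \eqref{eq:low}, there is $\zeta\in[0,m^{-7}]$ with
\[
|\Phi(\zeta)|\ge\Pi_m(t)\exp(-C\gamma m^2\log^2m).
\]
Put $x_a=x_a(\zeta)+\zeta s$ and $y_a=y_a(\zeta)$. Both are within $m^{-4}$ of $z_a$. The $z_a$ are at least $4/m^2$ apart and at least $1/(2m^2)$ from $\pm1$. Hence $x,y\in[-1,1]^m$, and
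\[
|\Delta(x)|,\ |\Delta(y)|\ge\big(1-1/(2m^2)\big)^M|\Delta(z)|\ge\tfrac12|\Delta(z)|.
\]
Since $|T_m'(z_a)|\ge m$, we have $\Delta(z)^2=\prod_a2^{1-m}|T_m'(z_a)|\ge4^{-M}$. Finally, $\Delta(x)=\Delta(x(\zeta))$ and $J(x_a,y_b)=e^{\theta\zeta sy_b}J_\zeta(x_a(\zeta),y_b)$, with $\sum_b|\theta\zeta sy_b|\le1$. Equation \eqref{eq:phi} gives $|\det[J(x_a,y_b)]|\ge4^{-M}|\Phi(\zeta)|/(4e)$. As $4^{-M}\Pi_m(t)=\Pi_m(t/4)$, the lemma follows. \qed

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
Write $P=P_{i',j'}$, $\epsilon=m^{-2m}$ and $\eta=\eta(m)$. For every $\tau>0$, the definition of the spectral weight gives
\begin{equation}\label{eq:root}
\vartheta_m(P)=\tau\big(e^{-d_m(P)}/\Pi_m(\tau/4)\big)^{1/M}.
\end{equation}

\paragraph{Truncation:} Expand $J(x,y)=\sum_{a,b\ge0}c_{ab}T_a(x)T_b(y)$. The $a$-th Chebyshev coefficient of an entire function is at most $2\kappa^{-a}$ times its maximum modulus on the Bernstein ellipse with parameter $\kappa\ge1$ \cite[Theorem 8.1]{trefethen}. That ellipse lies in the disc of radius $(\kappa+1)/2$. So for $\kappa_1,\kappa_2\ge1$,
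\begin{equation}\label{eq:cheb}
|c_{ab}|\le4\kappa_1^{-a}\kappa_2^{-b}\exp\big(tv_1v_2+\lambda v_1+\lambda v_2\big),\qquad v_l=(\kappa_l+1)/2 .
\end{equation}
Take $(\kappa_1,\kappa_2)=(m/\lambda,2)$ for $a\ge3m$, and the reverse for $b\ge3m$. Since $m\ge C_0\lambda^3$,
\begin{equation}\label{eq:tail}
\sum_{\max(a,b)\ge3m}|c_{ab}|\le32e^{4m}(\lambda/m)^{3m}\le e^{-3\lambda}\epsilon/m .
\end{equation}
Let $Q=(c_{ab})_{0\le a,b<3m}$, and let $A_i$ be the matrix with columns $R_iT_a$, $0\le a<3m$. By \eqref{eq:pair}, $P=Z^{-1}\sum_{a,b}c_{ab}(R_iT_a)(R_jT_b)^\top$. Hence the matrix $P_0=Z^{-1}A_iQA_j^\top$ satisfies $\|P-P_0\|\le\epsilon$, and so $|\sigma_a(P)-\sigma_a(P_0)|\le\epsilon$ for all $a$. Also $\|A_i\|,\|A_j\|\le\sqrt{3m}$.

\paragraph{Part (a):} Let $\tau=\max(t,4\lambda^2/m)$, so that $4/m\le\tau\le\lambda$. Put $p_a=(\tau/4)^a/a!$ and $L=\lambda\sqrt{m/\tau}$, and note that $L\ge\max(\lambda,\log m)$. In \eqref{eq:cheb} take $\kappa_1=1+2\sqrt{a/\tau}$ and $\kappa_2=1+2\sqrt{b/\tau}$, and use $tv_1v_2\le\tau(v_1^2+v_2^2)/2$. This gives $|c_{ab}|\le h_ah_b$, where for $a<3m$,
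\[
h_a=2(e\tau/4)^{a/2}a^{-a/2}\exp\big(2\lambda+2\lambda\sqrt{a/\tau}\big)\le\sqrt{p_a}\,e^{CL}.
\]
Thus $Q=\Sigma Q'\Sigma$ with $\Sigma=\mathrm{diag}(\sqrt{p_a})$ and $\|Q'\|\le e^{CL}$.

The sequence $p_a$ is log-concave and $p_m\le\min(p_0,p_{m-1})$. So its $m$ largest terms are $p_0,\dots,p_{m-1}$, and each of these is at least $\epsilon$. List them as $p_{(1)}\ge\dots\ge p_{(m)}$. Horn's inequality \cite[Theorem 3.3.4]{horn} states that $\prod_{a\le r}\sigma_a(AA')\le\prod_{a\le r}\sigma_a(A)\sigma_a(A')$. It gives $\prod_{a\le r}\sigma_a(P_0)\le e^{CLr}\prod_{a\le r}p_{(a)}$ for $r\le m$. Therefore
\[
e^{-d_m(P)}\le\prod_{a=1}^m(\sigma_a(P_0)+2\epsilon)\le\sum_{r=0}^m\binom mr(2\epsilon)^{m-r}e^{CLr}\prod_{a\le r}p_{(a)}\le(2+e^{CL})^m\,\Pi_m(\tau/4).
\]
By \eqref{eq:root}, $\vartheta_m(P)\le\tau\exp(C\lambda/\sqrt{m\tau})$. Since $\lambda/\sqrt{m\tau}\le1/2$, this is at most $(\sqrt\tau+C\lambda/\sqrt m)^2$. Part (a) follows from $\sqrt\tau\le\sqrt t+2\lambda/\sqrt m$.

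\paragraph{Part (b):} We may assume $\eta<\infty$. By orthogonality of the Chebyshev polynomials, $\|\sum_av_aT_a\|_\infty\ge\|v\|_2/\sqrt2$. Hence $\|A_iv\|_2\ge e^{-\eta}\|v\|_2/\sqrt2$, and likewise for $A_j$. It follows that $\sigma_a(P_0)\ge\frac12e^{-2\eta-3\lambda}\sigma_a(Q)$, and so
\[
\sigma_a(P)+\epsilon\ge\max(\sigma_a(P_0),\epsilon)\ge\tfrac14e^{-2\eta-3\lambda}(\sigma_a(Q)+\epsilon).
\]
Let $\mathbf J=[J(x_a,y_b)]$ be the matrix from Lemma \ref{le:det}. The $m\times3m$ matrices $[T_l(x_a)]$ and $[T_l(y_b)]$ have norm at most $\sqrt3\,m$. With \eqref{eq:tail}, this gives $\sigma_a(\mathbf J)\le3m^2(\sigma_a(Q)+\epsilon)$. Multiplying over $a\le m$ and using $\lambda\le\gamma m$,
\[
e^{-d_m(P)}\ge\Big(\frac{e^{-2\eta-3\lambda}}{12m^2}\Big)^m|\det\mathbf J|\ge\Pi_m(t/4)\exp(-C\gamma m^2\log^2m-2m\eta).
\]
Since $2m/M\le5/m$, part (b) follows from \eqref{eq:root} with $\tau=t$. \qed

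\section{Proof of Theorem \ref{th:examples}}\label{ap:examples}
\begin{lemma}\label{le:poly}
Let $f$ be a real polynomial of degree less than $D$ with $\|f\|_\infty=1$, and let $4D^2<k\le\infty$. Then $\|f'\|_\infty\le D^2$, $\int|f|\,du_k\ge1/(32D^2)$ and $\int f^2du_k\ge1/(64D^2)$. The monomial coefficients of $f$ have absolute sum at most $3^D$.
\end{lemma}
\begin{proof}
The first claim is Markov's inequality for polynomials. It shows that $|f|\ge1/2$ on a subinterval of length $1/(2D^2)$, whose $u_k$-mass is at least $1/(16D^2)$. This gives the two integral bounds. The Chebyshev coefficients of $f$ are at most $2$ in modulus. By the three-term recurrence, the monomial coefficients of $T_l$ have absolute sum at most $3^l$. Summing over $l<D$ gives the last claim.
\end{proof}

Let $D=3m$, let $f$ be as in the lemma, and drop the node index.

\paragraph{Noise (i) and (ii):} Put $I=\int|f|\,d\mu\ge e^{-\lambda}/(32D^2)$, and let $v$ be the vector of integrals of $f\,d\mu$ over the cells. On a cell where $f$ changes sign, $|f|\le2D^2/K\le\rho I/2$. Hence $\|v\|_1\ge(1-\rho/2)I$.

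In case (i), $Rf=(1-q)v+q(\int f\,d\mu)\bar\nu$, where $\bar\nu$ is a probability vector. The entries of $Rf$ sum to $\int f\,d\mu$, so $(1-q)\|v\|_1\le2\|Rf\|_1$. In case (ii), put $q=(1-\rho)/2$. The channel is a mixture of the identity, with weight $1-q$, and some other channel. So $\|Rf\|_1\ge(1-q)\|v\|_1-qI\ge\rho I/2$. In both cases $\|Rf\|_2\ge\rho I/(4\sqrt K)$, which is the claimed bound.

\paragraph{Noise (iii):} Let $\varphi(z)=\int e^{zx}f(x)\mu(dx)$, and let $\psi$ be the moment generating function of the noise. Expanding one factor of $\int f^2d\mu$ into monomials shows that $|\varphi^{(l)}(0)|\ge e^{-\lambda-CD}$ for some $l<D$. By Cauchy's estimate, $|\varphi(z_0)|\ge e^{-\lambda-CD}$ at some point with $|z_0|=D$.

On the disc $|z|\le2D$, the function $\log|\varphi|-2D$ is subharmonic and nonpositive, and the Poisson kernel at $z_0$ is at least $1/3$. So the mean of $\log|\varphi|$ on $|z|=2D$ is at least $-C(\lambda+D)$. The mean of $\log|\psi|$ there is at least $\log\psi(0)=0$. Thus $|\varphi(z)\psi(z)|\ge e^{-C(\lambda+D)}$ at some point of this circle.

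Now $\varphi\psi$ is the Laplace transform of a signed measure on $[-1-B,1+B]$. This measure has total variation at most $1$, and its cell masses form the vector $Rf$. Replacing $e^{zy}$ by a constant on each cell gives
\[
|\varphi(z)\psi(z)|\le e^{2D(1+B)}\big(\|Rf\|_1+4D(1+B)/K\big).
\]
Take $K=\lfloor e^{C(\lambda+(1+B)m)}\rfloor$ with $C$ large enough. The claim then follows from $\|Rf\|_2\ge\|Rf\|_1/\sqrt K$. \qed

\section{Proof of Theorem \ref{th:swap}}\label{ap:swap}
Let $(Y_0,Y_1,Y_2,Y_3)$ have density proportional to $e^{y_0(y_1+y_2+y_3)}$ on $[-1,1]^4$. For $i\in\{1,2,3\}$, define model $i$ by $X_i=Y_0$ and $X_j=Y_j$ for $j\ne i$, with observations $(Y_1,Y_2,Y_3)$. Integrating out $Y_i$ shows that $\mathbf X$ has the form \eqref{eq:model}, with unit weights on the tree centered at $i$. Given $Y_0$, the output $Y_i$ is independent of the other variables, so it comes from a channel. The three observed laws coincide by construction.

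Let $D=3m$, and let $f$ be as in Lemma \ref{le:poly}. Up to a constant factor, $R_if$ lists the cell integrals of $g(y)=\int f(x)e^{xy}u_\infty(dx)$. All derivatives of $g$ are bounded by $e$ on $[-1,1]$. As in Appendix \ref{ap:examples}, $|g^{(l)}(0)|\ge e^{-CD}$ for some $l<D$. By the coefficient bound in Lemma \ref{le:poly}, the Taylor polynomial of $g$ of degree $2D-1$ has norm at least $3^{-2D}e^{-CD}/D!$. It differs from $g$ by at most $e/(2D)!$. For large $m$ we get $\|g\|_\infty\ge e^{-CD\log D}$.

Both $g$ and $f$ are $D^2$-Lipschitz. With $K=\lceil e^{C'D\log D}\rceil$ cells and $C'$ large enough, each of them therefore has a cell integral of modulus at least $e^{-CD\log D}$. This bounds the index at the center and at the two noiseless leaves. \qed

\section{Sample Complexity Upper Bound}\label{ap:ub}
Let $\epsilon=m^{-2m}$. For each pair, $\|\widehat P-P\|_F$ has mean at most $N^{-1/2}\le\epsilon/2$, and one sample changes it by at most $\sqrt2/N$. By McDiarmid's inequality, it exceeds $\epsilon$ with probability at most $e^{-N\epsilon^2/4}\le\delta/n^2$. So with probability at least $1-\delta$, every pair has $\|\widehat P-P\|\le\epsilon$. On this event each term $\sigma_a+\epsilon$ changes by a factor of at most $2$. Hence $\widehat\theta_{ij}$ is within a factor $2^{2/(m-1)}\le2$ of $\vartheta_m(P_{i',j'})$.

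Choose $C_1$ large in terms of $C_0$, so that Theorem \ref{th:main} applies. For a non-edge, part (a) gives $\widehat\theta_{ij}\le2C_0^2\lambda^2/m<\alpha/(6\sqrt m)$. For an edge, Assumption \ref{a:noise} gives $C_0\gamma\log^2m\le1$ and $e^{-5\eta(m)/m}\ge m^{-1/2}$. Part (b) then gives $\widehat\theta_{ij}\ge\alpha/(2e\sqrt m)>\alpha/(6\sqrt m)$.

Under the additional hypotheses, $5\eta(m)/m\le\beta/2$. Also each of $C_0\gamma\log^2m$, $C_0\lambda/\sqrt{mt}$ and $2/(m-1)$ is at most $\beta/4$. Parts (a) and (b) now give the stated accuracy, which proves Theorem \ref{th:ub}.

For Corollary \ref{cor:ub}, take the least $m\ge3$ with $m/\log^{10}m\ge C\lambda^4/\alpha^2$ and $m\log m\ge C\log(1/\rho)$. For noise (iii), require also $\log m\ge C(1+B)$. Set $k_0=37m^2$. Theorem \ref{th:examples} verifies Assumption \ref{a:noise}, and $m^{4m}\le\exp(\widetilde O(\lambda^4/\alpha^2))\rho^{-O(1)}$. \qed

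\section{Sample Complexity Lower Bound}\label{ap:lb}
We construct a path and a triangle with nearly equal observed laws. The idea is that a Gaussian blur of the middle node would cancel a weak negative edge between the end nodes. We imitate this blur inside $[-1,1]$ by moment matching, a standard device for lower bounds \cite{lns}. Write $u=u_k$ and $D=\lfloor(1280\alpha)^{-1/6}\rfloor$. Then $k>4D^2$.

\paragraph{The path:} Let $\theta_{13}=\theta_{23}=1$ and $\theta_{12}=0$, with all base measures equal to $u$. Nodes $1$ and $2$ are noiseless, and node $3$ has symmetric noise of rate $1/4$. Put $\pi_y=\frac34\delta_y+\frac14u$. With respect to $u^{\otimes3}$, the observed density at $(x_1,x_2,y)$ is proportional to
\[
\Lambda_y(s)=\int e^{sv}\pi_y(dv),\qquad s=x_1+x_2\in[-2,2].
\]

\paragraph{The triangle:} For a polynomial $f$, let $\mathcal Gf=\sum_{l\ge0}(\alpha/2)^lf^{(2l)}/l!$. This is the convolution of $f$ with the Gaussian law $N(0,\alpha)$. For degree less than $D$, Lemma \ref{le:poly} gives
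\[
\|\mathcal Gf-f\|_\infty\le(e^{\alpha D^4/2}-1)\|f\|_\infty\le\alpha D^4\|f\|_\infty,\qquad\|f\|_\infty\le8D\|f\|_{L^2(u)}.
\]
Let $p_y$ be the polynomial of degree less than $D$ with $\int fp_y\,du=\int(\mathcal Gf-f)\,d\pi_y$ for all $f$ of degree less than $D$. Then $\int p_y\,du=0$ and $\|p_y\|_\infty\le64\alpha D^6\le1/20$. So $\widetilde\pi_y=\pi_y+p_yu$ is a probability measure. Its moments of order less than $D$ equal those of $\pi_y*N(0,\alpha)$.

Define $\mu_3$ and $W_3$ by $\mu_3(dv)W_3(dy\mid v)=\widetilde\pi_y(dv)u(dy)$. The density of $\mu_3$ with respect to $u$ lies in $[19/20,21/20]$. Thus the channel preserves each input with probability at least $\frac34\cdot\frac{20}{21}>\frac23$. Let $\theta_{13}=\theta_{23}=1$ and $\theta_{12}=-\alpha$. Let $\mu_1$ and $\mu_2$ be proportional to $e^{-\alpha x^2/2}u(dx)$, with no noise at these nodes. This model is in the stated class. Its observed density is proportional to $e^{-\alpha s^2/2}\widetilde\Lambda_y(s)$, where $\widetilde\Lambda_y(s)=\int e^{sv}\widetilde\pi_y(dv)$.

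\paragraph{KL divergence:} The entire function $\widetilde\Lambda_y(s)-e^{\alpha s^2/2}\Lambda_y(s)$ vanishes to order $D$ at $0$, and its modulus is at most $3e^D$ on $|s|=D$. By the Schwarz lemma, its modulus is at most $3(2e/D)^D$ for $|s|\le2$. Since $\Lambda_y(s)\ge e^{-2}$ on $[-2,2]$, the ratio of the unnormalized densities is within $\epsilon_0=3e^2(2e/D)^D$ of $1$. For small $\alpha$ we have $\epsilon_0\le1/3$, so the normalized ratio is within $3\epsilon_0$ of $1$. The KL divergence from the triangle to the path is at most the $\chi^2$ divergence, which is at most $9\epsilon_0^2$.

\paragraph{Family of distributions:} Split the nodes into $r=\lfloor n/3\rfloor\ge4$ triples, leaving any others isolated. In model $l$, triple $l$ is a triangle and all other triples are paths. These $r$ graphs are distinct. Each model has divergence at most $9\epsilon_0^2$ from the model made only of paths. So the mutual information between a uniform index $l$ and $N$ samples is at most $9N\epsilon_0^2$. By Fano's inequality, success probability $3/4$ requires
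\[
9N\epsilon_0^2\ge\tfrac34\log r-\log2\ge\tfrac14\log r .
\]
For small $\alpha$, this gives $N\ge\exp(c\alpha^{-1/6})\log n$. \qed

\end{document}
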